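# Certifying Schedules from Sampled Scenarios: An Easy–Hard–Easy Transition under Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the quality of a schedule can be certified from sampled scenarios. We consider two-stage stochastic integer programs with $J$ independent jobs of finitely many types, finitely supported job data, and a fixed piecewise linear convex cost. These include multiple resource scheduling with a fixed horizon, a fixed number of resources, and capacities proportional to $J$. Each such program is solvable in polynomial time from its distribution. We show that, apart from degenerate cases, the mean-value linear program divides them into two classes. In the first, the linear relaxation certifies a constant optimality gap. In the second, branch-and-bound on that relaxation and the single-cut L-shaped method need exponential work. Moreover, if learning with errors is hard, no polynomial-time method that is valid for all scenario distributions certifies a gap of $J^{1/2-\delta}$ in the second class, for any $\delta>0$. Under subexponential hardness the barrier rises to $\sqrt J/(\ln J)^\delta$, whereas $\varepsilon\sqrt J$ is attainable for every fixed $\varepsilon>0$. We give conditions under which certification passes from easy to hard to easy as resource density grows.

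**Keywords:** stochastic integer programming, stochastic scheduling, sampling, phase transitions, average-case complexity

## 1 Introduction

We consider the problem of certifying that a schedule for jobs sharing several resources is close to optimal. Start times are fixed in advance, processing times and resource consumptions are random, and any load above capacity is covered at a price. Keller and Bayraksan (2010) model this as a two-stage stochastic integer program, the stochastic multiple resource constrained scheduling problem (SMRCSP). They solve it by sampling scenarios and applying the L-shaped method.

Their experiments show that the effort depends strongly on the *resource density*, the ratio of total demand to total capacity. Instances of low or high density are solved quickly. Near density one, both the L-shaped method and the sequential sampling procedure slow down sharply. This raises two questions. Which instances are difficult, and could a better algorithm remove the difficulty?

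Similar transitions were observed in project scheduling by Herroelen and De Reyck (1999). Rigorous work has located thresholds for the existence of solutions (Borgs et al., 2001) and explained the easy extremes (Streeter and Smith, 2006), without showing that the instances between them are hard for all algorithms. Worst-case results for stochastic programs (Dyer and Stougie, 2006) do not address a typical sample. The theory of sampling methods controls statistical error but leaves aside the cost of solving the sampling problem (Mak et al., 1999; Kleywegt et al., 2001; Bayraksan and Morton, 2006). A recent average-case result is positive: Dey et al. (2026) obtain quasi-polynomial branch-and-price trees for random two-stage packing programs.

We answer both questions, apart from degenerate cases, for problems with a fixed set of job types and a growing number $J$ of independent jobs. Roughly, a problem is *contested* if its mean-value solution divides a job type between two start times that expose a tight resource to different random loads. Our results are as follows.

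- Uncontested problems have a bounded integrality gap (Theorem 1).
- On contested problems, branch-and-bound on the linear relaxation and the single-cut L-shaped method need $2^{\Omega(J)}$ work once the sample size exceeds a constant multiple of $J$ (Theorem 2).
- If learning with errors (LWE) is hard, no efficient distribution-free method certifies a gap of $J^{1/2-\delta}$ on *any* contested problem. Under subexponential hardness, even $\sqrt J/(\ln J)^\delta$ is out of reach. Every fixed multiple of $\sqrt J$ is attainable (Theorem 3).
- Under subexponential hardness, a two-period problem with density just below one cannot be certified to any fixed relative tolerance (Theorem 4).

The original stochastic programs are solvable in polynomial time, and $J^2$ scenarios certify a constant gap if computation is unlimited. The obstacle is thus computational, and it appears when the distribution is replaced by a list of scenarios. To our knowledge, no earlier result establishes such a dichotomy for sampling problems.

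The hardness proof builds on work in cryptography and learning theory. Bruna et al. (2021) and Gupte et al. (2022) hide a periodic pattern in one direction of a Gaussian distribution. Tiegel (2023) and Diakonikolas et al. (2023) use such patterns to prove hardness of agnostic learning, and the latter exploit the correlation between a hinge function and a periodic function. Vafa and Vaikuntanathan (2025) prove lattice-based hardness of *finding* low-discrepancy signings of wide random matrices. Venkat (2022) gives algorithms for *certifying* discrepancy and asks for evidence of hardness. Our setting requires three further steps. The job distribution is an arbitrary prescribed finite one, the hidden direction must correspond to an optimal schedule, and the cost is an arbitrary polyhedral function.

Section 2 formulates the problem. Section 3 treats exact solution methods, and Section 4 treats sampling-based methods in general. Section 5 derives the transition in resource density, and Section 6 summarizes the findings.

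## 2 Problem Formulation

The following data are rational and remain fixed as $J$ grows.

| Symbol | Meaning |
|---|---|
| $\tau$ | job type, from a finite set; there are $\eta_\tau J$ jobs of type $\tau$, with $\eta_\tau>0$ |
| $T_\tau$ | finite set of options (start times) of type $\tau$ |
| $\Omega_\tau$ | finite set of states of type $\tau$, each with positive probability |
| $\xi_{\tau t}(o)\in\mathbb Q^m$ | contribution of a job with option $t$ in state $o$; its mean is $\bar\xi_{\tau t}$ |
| $r\in\mathbb Q^m$ | capacity per job |
| $\Lambda\subset\mathbb R^m$ | polytope of prices |

We consider those $J$ for which every $\eta_\tau J$ is an integer. A scenario $\omega=(\omega_1,\dots,\omega_J)$ lists the states of the jobs, which are independent under the true distribution $P$. A schedule is a binary vector $x$ with $\sum_t x_{jt}=1$ for every job $j$. Let $X$ be the set of schedules and $\bar X$ its convex hull. Define

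$$L(x,\omega)=\sum_{j,t}x_{jt}\,\xi_{\tau(j)t}(\omega_j)-Jr,\qquad Q(u)=\max_{\lambda\in\Lambda}\lambda\cdot u,\qquad f(x,\omega)=Q(L(x,\omega)). \tag{1}$$

With $F(x)=E f(x,\omega)$, let $z^*=\min_X F$ and $z^{LP}=\min_{\bar X}F$. For $n$ independent scenarios, let $\bar f_n(x)$ be the average cost and $z_n^*=\min_X\bar f_n$.

SMRCSP has periods $t=1,\dots,T$ and resource classes $k=1,\dots,K$, and every job must finish by time $T$. Its cost is the total start cost plus

$$\sum_{t,k}\Big[b_{tk}(\mathrm{load}_{tk}-R_{tk})^+ +(B_{tk}-b_{tk})(\mathrm{load}_{tk}-R_{tk}-U_{tk})^+\Big],$$

where $0\le b_{tk}\le B_{tk}$. When the capacities $R_{tk}>0$ and expansion limits $U_{tk}\ge0$ are deterministic and proportional to $J$, this has the form (1). One coordinate records the start cost and has price one. Each positive part has its own coordinate, so $\Lambda$ is a box.

Throughout, $J$ is large, and $c,C$ are positive constants independent of $J$ that may change between lines. "With high probability" (w.h.p.) means with probability tending to one under $P$.

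**Mean-Value Problem:** Let $y_{\tau t}\ge0$ satisfy $\sum_t y_{\tau t}=\eta_\tau$, and put $u(y)=\sum_{\tau,t} y_{\tau t}\bar\xi_{\tau t}-r$. The mean-value linear program and its dual are

$$\varphi^*=\min_y Q(u(y))=\max_{\lambda\in\Lambda}g(\lambda),\qquad g(\lambda)=\sum_\tau\eta_\tau\min_{t}\lambda\cdot\bar\xi_{\tau t}-\lambda\cdot r. \tag{2}$$

By strict complementarity, there is an optimal pair $(y^\circ,\lambda^\circ)$ with two properties. First, $y^\circ_{\tau t}>0$ exactly when $t$ minimizes $\lambda^\circ\cdot\bar\xi_{\tau t}$. Second, $\lambda^\circ$ lies in the relative interior of the face $\Lambda^*$ of $\Lambda$ that maximizes $\lambda\cdot u(y^\circ)$. This is the smallest face containing all dual optima. Let $V=\operatorname{span}(\Lambda^*-\Lambda^*)$. In SMRCSP, $V$ is spanned by the priced coordinates at which the mean load of $y^\circ$ equals capacity.

Options $t,t'$ of type $\tau$ *conflict* if $w\cdot(\xi_{\tau t}-\xi_{\tau t'})$ is a nonconstant function of the state for some $w\in V$. An option is *eligible* if it minimizes $\lambda\cdot\bar\xi_{\tau t}$ for some dual optimum $\lambda$.

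**Definition.** The problem is *contested* if every primal optimum of (2) uses two conflicting options of some type. It is *uncontested* if no two eligible options conflict.

If (2) has unique primal and dual optima, the eligible options are exactly those used, so exactly one case holds. For SMRCSP, uniqueness holds whenever the mean start costs and capacities avoid finitely many hyperplanes.

**Certificates:** A *solver* receives a list of scenarios and returns a number that never exceeds $z_n^*$. A *bounding procedure* draws independent scenarios, possibly sequentially, and returns a number $\underline z$. It is *valid at level* $\alpha\in(0,1)$ if, for all large $J$ and every distribution $P'$ on the scenario set,

$$P'\big(\underline z\le z^*(P')\big)\ge1-\alpha,$$

where $z^*(P')$ is the optimal value under $P'$. A method is *efficient* if it runs in time polynomial in $J$. It may know $P$ and all the other data, but it must remain valid when the scenarios come from elsewhere.

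For $x\in\bar X$, write $y(x)_{\tau t}=J^{-1}\sum_{j:\tau(j)=\tau}x_{jt}$.

**Lemma 1.**

*(i) For $x\in\bar X$ and $s\ge0$, $P(\|L-EL\|>s\sqrt J)\le Ce^{-cs^2}$, and $0\le F(x)-JQ(u(y(x)))\le C\sqrt J$.*

*(ii) On any fixed set of $e^{O(J)}$ points of $\bar X$, $|\bar f_n-F|\le CJ/\sqrt n$ w.h.p. If $n\ge J^3$, then $|\bar f_n-F|\le1$ on all of $\bar X$ w.h.p.*

*(iii) Under every $P'$, $z_n^*\le z^*(P')+C_\alpha J/\sqrt n$ with probability at least $1-\alpha$.*

*(iv) The value $z^*$ and an optimal schedule are computable in time polynomial in $J$.*

*Proof.* Part (i) follows from Hoeffding's inequality, Jensen's inequality and the Lipschitz continuity of $Q$. Changing one of the $nJ$ sampled states changes $\bar f_n(x)$ by at most $C/n$. Hence $P(|\bar f_n(x)-F(x)|>s)\le2e^{-cns^2/J}$. A union bound gives (ii), using a grid of mesh $J^{-2}$ for the second claim. For (iii), apply Hoeffding's inequality at a schedule optimal for $P'$, noting that $|f|\le CJ$. For (iv), the value $F(x)$ of a schedule depends only on $y(x)$, which has polynomially many possible values. The load also takes polynomially many values, and its distribution is found by convolution. □

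By (ii) and (iii), $z_n^*-C_\alpha$ with $n=J^2$ is a valid bound that is within a constant of $z^*$ w.h.p. We now ask how close an efficient method can come.

## 3 Exact Solution Methods

We use Hoffman's (1952) bound: in a fixed linear program, a feasible point within $s$ of the optimal value lies within distance $Cs$ of the optimal set.

### 3.1 Linear Programming Relaxation

**Theorem 1.** *If the problem is uncontested, then $z^*-z^{LP}\le C$. Consequently, for $n\ge J^3$ the linear relaxation of the sampling problem is within $C$ of $z_n^*$ w.h.p. At every level $\alpha$, some efficient valid procedure has $\underline z\ge z^*-C$ w.h.p.*

*Proof.* Let $Q^*(u)=\max_{\lambda\in\Lambda^*}\lambda\cdot u$. Then $Q^*\le Q$, with equality near $u(y^\circ)$, and

$$Q^*(u+u')=Q^*(u)+\lambda^\circ\cdot u'\qquad\text{for }u'\perp V. \tag{3}$$

We have $Q^*(u(y))\ge\lambda^\circ\cdot u(y)\ge\varphi^*$, with equality throughout at $y^\circ$. By strict complementarity, every minimizer $y'$ of $Q^*(u(\cdot))$ therefore satisfies

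$$u(y')\perp V,\qquad \lambda^\circ\cdot u(y')=\varphi^*,\qquad \operatorname{supp}y'\subseteq\operatorname{supp}y^\circ. \tag{4}$$

The function $F^*(x)=EQ^*(L(x,\omega))$ is convex and symmetric within types. It thus has a minimizer $x^y$ over $\bar X$ of the form $x^y_{jt}=y_{\tau(j)t}/\eta_{\tau(j)}$. By Jensen's inequality and Lemma 1(i),

$$J\varphi^*\le JQ^*(u(y))\le F^*(x^y)\le z^{LP}\le J\varphi^*+C\sqrt J.$$

Hoffman's bound gives a feasible $y'$ satisfying (4) with $\|y-y'\|\le C/\sqrt J$.

We claim that $y$ uses only eligible options. By the minimax theorem, there are prices $\lambda(\omega)\in\Lambda^*$ such that $x^y$ minimizes $E[\lambda(\omega)\cdot L(x,\omega)]$, with value $F^*(x^y)$. Put $\bar\lambda=E\lambda(\omega)$. On symmetric points, the coefficient of $y_{\tau t}$ in this function is $J(\bar\lambda\cdot\bar\xi_{\tau t}+O(J^{-1/2}))$, because it involves an average over all jobs of type $\tau$. Hence $g(\bar\lambda)\ge\varphi^*-C/\sqrt J$, and each option used by $y$ is within $C/\sqrt J$ of cheapest under $\bar\lambda$. If an option is used for infinitely many $J$, a limit point of $\bar\lambda$ shows that it is eligible. This proves the claim for large $J$.

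The vector $\tilde y=y+y^\circ-y'$ is feasible for large $J$ and uses only eligible options. Round $J\tilde y$ to the job counts of a schedule $\hat x$, without adding options. Then

$$L(\hat x,\omega)-L(x^y,\omega)=\sum_{j,t}(\hat x_{jt}-x^y_{jt})\big(\xi_{\tau(j)t}(\omega_j)-\bar\xi_{\tau(j)t}\big)+J\big(u(y^\circ)-u(y')\big)+O(1).$$

The first term has mean zero. It is orthogonal to $V$, since its coefficients sum to zero for each job and eligible options do not conflict. By (4), the second term is orthogonal to both $V$ and $\lambda^\circ$. Thus (3) gives $F^*(\hat x)\le z^{LP}+C$.

Except with probability $Ce^{-cJ}$, the vector $L(\hat x,\omega)/J$ lies in the neighborhood of $u(y^\circ)$ where $Q=Q^*$. So $z^*\le F(\hat x)=F^*(\hat x)+o(1)\le z^{LP}+C$. The remaining claims follow from Lemma 1(ii) and (iii). □

### 3.2 L-Shaped Method and Branch-and-Bound

Suppose now that the problem is contested, and let $x^*$ be optimal. By Lemma 1(i) and Hoffman's bound, $y(x^*)$ is within $C/\sqrt J$ of a primal optimum $y$ of (2). By compactness, every primal optimum puts mass at least $c$ on each of two conflicting options. Hence $x^*$ contains $M=\lfloor cJ\rfloor$ disjoint *pairs* of jobs of one type $\tau$, with the first job at option $t$ and the second at a conflicting option $t'$. *Swapping* a pair exchanges its two options and preserves optimality.

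Put $\Delta=\xi_{\tau t}-\xi_{\tau t'}$, and choose states $o,o'$ such that $v=\Delta(o)-\Delta(o')$ is not orthogonal to $V$. There are finitely many possible choices, so the constants below are uniform in $J$.

Fix a set of at least $M/4$ pairs. Call one of them *active* if its states are $o,o'$ in some order. Let $\mathcal G$ record which of them are active, together with the states of all jobs outside the active pairs. Then

$$L(x^*,\omega)=\bar L+Sv,\qquad \bar L=E[L(x^*,\omega)\mid\mathcal G].$$

Given $\mathcal G$, the variable $2S$ is a sum of independent fair signs, one for each active pair. Define the convex, $C$-Lipschitz function $G(s)=Q(\bar L+sv)-z^*$. Note that $EG(S)=0$.

**Lemma 2.** *We have $E|G(0)|\le C\sqrt J$, and at least $cJ$ pairs are active except with probability $e^{-cJ}$. There are a constant $A$ and an event $\mathcal E\in\mathcal G$ of probability at least $1/2$ on which at least $cJ$ pairs are active and*

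$$G(s)+G(-s)-2G(0)\ge cs\qquad\text{for all }s\ge A\sqrt J. \tag{5}$$

*Proof.* Lemma 1(i) gives $E\|\bar L-Ju(y)\|\le C\sqrt J$ and $|z^*-Q(Ju(y))|\le C\sqrt J$, which prove the first claim. The second is a Chernoff bound.

Since $\lambda^\circ$ maximizes $\lambda\cdot u(y)$ and is relatively interior to $\Lambda^*$, every point of $\Lambda^*$ is a maximizer. Therefore, for $s\ge0$,

$$Q(Ju(y)+sv)+Q(Ju(y)-sv)-2Q(Ju(y))\ge s\max_{\lambda,\lambda'\in\Lambda^*}(\lambda-\lambda')\cdot v\ge cs.$$

By Markov's inequality, replacing $Ju(y)$ with $\bar L$ changes the left side by at most $C\sqrt J$, for all $s$, with probability at least $3/4$. Taking $A$ large gives (5). □

The next proof uses a midpoint argument of the kind applied to branching trees by Dadush and Tiwari (2020) and Dey et al. (2023).

**Theorem 2.** *Suppose the problem is contested. There are $c,C>0$ such that the following holds w.h.p. when $n\ge CJ$. Every family of convex subsets of $\bar X$ that covers $X$, and on each of which $\bar f_n\ge z_n^*-c\sqrt J$, has at least $2^{cJ}$ members.*

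*Proof.* Swaps produce $2^M$ optimal schedules. Take two that differ on at least $M/4$ pairs, and let $x$ be their midpoint. After relabeling jobs, one of them is $x^*$. Apply Lemma 2 to the pairs on which they differ.

The load $L(x,\omega)$ is the conditional mean of $L(x^*,\omega)$ given the unordered states of these pairs and all other states. This information is coarser than $\mathcal G$, so $F(x)\le EQ(\bar L)$. By the symmetry of $S$,

$$z^*-F(x)\ge\tfrac12E\big[G(S)+G(-S)-2G(0)\big]\ge c_1\sqrt J$$

for some $c_1>0$. Here we used that the integrand is nonnegative and that, on $\mathcal E$, $|S|\ge A\sqrt J$ with conditional probability at least $c$.

Apply Lemma 1(ii) to all schedules and their midpoints. If $n\ge CJ$, then w.h.p. every midpoint considered above has $\bar f_n(x)\le z_n^*-c_1\sqrt J/2$. Thus, for $c<c_1/2$, no member of the family contains two of our schedules that differ on $M/4$ or more pairs. By Hoeffding's inequality, each member contains at most a fraction $e^{-M/8}$ of them. □

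Suppose branch-and-bound on the linear relaxation closes the gap to $c\sqrt J$. Its leaves form such a family, whatever linear disjunctions on $x$ it uses. For the single-cut L-shaped method, associate with each optimality cut the set on which that cut proves the bound. This method therefore needs exponentially many iterations, even if its master problems are solved at no cost.

## 4 Sampling-Based Methods

### 4.1 Limits of Efficient Certification

For an integer $\ell$, let $q$ be the least prime above $\ell^{12}$, and let $\mathbf s$ be uniform in $\mathbb Z_q^\ell$. An *LWE sample* is $(\mathbf g,\mathbf g\cdot\mathbf s+e \bmod q)$. Here $\mathbf g$ is uniform in $\mathbb Z_q^\ell$, and $e$ is a centered normal variable of variance $\ell$ rounded to an integer. Both are drawn afresh for each sample. The *advantage* of a circuit is the absolute difference between its acceptance probabilities on LWE samples and on uniform samples. We use two assumptions.

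**(A1)** Circuits of size polynomial in $\ell$ have advantage $\ell^{-\omega(1)}$.

**(A2)** For every $\gamma<1$ and all large $\ell$, circuits of size $2^{\ell^\gamma}$ have advantage at most $2^{-\ell^\gamma}$.

Regev (2009) gives a quantum reduction to LWE from the worst-case approximation of lattice problems within polynomial factors. Assumption (A2) is of the subexponential kind used by Diakonikolas et al. (2023).

**Theorem 3.** *Fix $\delta>0$. Let $\Delta_J=J^{1/2-\delta}$ under (A1), or $\Delta_J=\sqrt J/(\ln J)^\delta$ under (A2).*

*(i) If the problem is contested, every efficient procedure valid at level $\alpha$ satisfies $P(\underline z\ge z^*-\Delta_J)\le\alpha+o(1)$.*

*(ii) If the problem is contested and $J^2\le n\le J^{O(1)}$, every efficient solver returns less than $z_n^*-\Delta_J$ w.h.p.*

*(iii) Without either assumption, for every problem (1), every $\alpha$ and every fixed $\varepsilon>0$, some efficient valid procedure has $\underline z\ge z^*-\varepsilon\sqrt J$ w.h.p.*

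Part (i) also limits confidence intervals $[0,W]$ for the optimality gap of a candidate $\hat x$. Suppose such an interval is efficiently computed and has coverage $1-\alpha$ under every distribution. Then $\bar f_n(\hat x)-W-1$, formed from $J^3$ fresh scenarios, is valid at every level above $\alpha$. It is at least $z^*-W-2$ w.h.p. Applying (i) with a smaller $\delta$ gives $P(W\le\Delta_J)\le\alpha+o(1)$.

### 4.2 Scenario Censoring

The idea is to discard some of the scenarios that are costly for one hidden optimal schedule. That schedule then costs less than $z^*$. If no efficient test detects the censoring, a valid procedure cannot rule out such a schedule, even when nothing has been discarded.

**Parameters:** Let $N$ be the power of two in $(J^{1/10}/2,J^{1/10}]$. Choose

$$\begin{aligned}&\kappa=\ell=\lceil J^\gamma\rceil,\quad 0<\gamma\le1/200, &&\text{under (A1)},\\ &\kappa=\lceil(\ln J)^\gamma\rceil,\quad \ell=\lceil(\ln J)^{1+\gamma/2}\rceil,\quad 0<\gamma\le1, &&\text{under (A2)}.\end{aligned}$$

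In both cases $\kappa\to\infty$, $\kappa\le\ell$ and $q^\ell/N^\kappa\to0$. Circuits of size polynomial in $J$ have advantage $J^{-\omega(1)}$. We may condition the errors on $|e|\le\ell^2$, since this fails with probability $J^{-\omega(1)}$.

Let $x^*$ be an optimal schedule with $M\ge cJ$ disjoint pairs of one type at options $t,t'$, and put $\Delta=\xi_{\tau t}-\xi_{\tau t'}$. Let $w$ come from a fixed finite set of rational vectors, with $w\cdot\Delta$ nonconstant. A pair $(j,j')$ carries the centered variable $w\cdot(\Delta(\omega_j)-\Delta(\omega_{j'}))/2$, of variance $\sigma^2>0$. Put

$$M'=\Big\lfloor \frac{M}{\kappa N}\Big\rfloor,\qquad \Pi=\frac{\sigma\sqrt{M'N}}{\ln\kappa}=\Theta\Big(\frac{\sqrt J}{\sqrt\kappa\,\ln\kappa}\Big).$$

A *filter* is an efficiently computable function $\psi(\omega,\theta)\in[0,1]$ with two properties. As a function of $\theta$, it has period $\Pi$, mean $1/2$ and Lipschitz constant at most $\kappa/\Pi$. As a function of $\omega$, it is unchanged when the two states of a pair are exchanged. In the next lemma, $r$ may depend on $J$ provided it stays bounded.

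**Lemma 3.** *Let $\psi$ be a filter and $|\zeta-z^*|\le C\sqrt J$. Suppose that*

$$E\big[\psi(\omega,w\cdot L(x^*,\omega))\,(f(x^*,\omega)-\zeta)\big]\le-\kappa^{-6}E|f(x^*,\omega)-\zeta|-J^{1/4}. \tag{6}$$

*Then, under the assumption corresponding to the chosen parameters, every efficient procedure valid at level $\alpha$ has $P(\underline z\ge\zeta)\le\alpha+o(1)$.*

*Proof.* **Hidden schedules.** Form disjoint groups of $M'$ pairs, indexed by $(i,l)$ with $i\le\kappa$ and $l\le N$. Let $W_{il}$ be the sum of the pair variables in group $(i,l)$. Let $H$ be an $N\times N$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=NI$. For $\pi\in\{1,\dots,N\}^\kappa$, obtain $x^\pi$ from $x^*$ by swapping all pairs of group $(i,l)$ whenever $H_{\pi_il}=-1$. Then

$$w\cdot L(x^\pi,\omega)=W_0+\sum_{i,l}H_{\pi_il}W_{il},\qquad W_0=w\cdot L(x^*,\omega)-\sum_{i,l}W_{il}. \tag{7}$$

By symmetry, (6) holds with any $x^\pi$ in place of $x^*$.

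**Generating scenarios.** For a standard normal $\Gamma$, let $\Psi$ be the distribution function of the fractional part $\{\Gamma\ln\kappa\}$. By Poisson summation, its density differs from one by $O(e^{-c(\ln\kappa)^2})$. Hence $|\Psi(s)-s|\le\kappa^{-10}$ on $[0,1]$. The integer $\lfloor q\Psi(\{\Gamma\ln\kappa\})\rfloor$ is exactly uniform on $\mathbb Z_q=\{0,\dots,q-1\}$. Figure 1 uses this to turn a *row* $(a,a_0)\in\mathbb Z_q^{\kappa\times N}\times\mathbb Z_q$ into a scenario.

> **Step 1.** Independently for each $(i,l)$, draw a standard normal $\Gamma_{il}$ conditioned on $\lfloor q\Psi(\{\Gamma_{il}\ln\kappa\})\rfloor=a_{il}$.
>
> **Step 2.** Put $\Gamma'_{il}=N^{-1/2}\sum_{l'}H_{l'l}\Gamma_{il'}$. Set $W_{il}$ to the $\Phi(\Gamma'_{il})$-quantile of its distribution under $P$, where $\Phi$ is the standard normal distribution function.
>
> **Step 3.** Draw $\omega$ from $P$ conditioned on these group sums.
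>
> **Step 4.** Draw $\vartheta$ uniformly from $[0,1)$. Accept $\omega$ with probability $\psi\big(\omega,W_0+\Pi(a_0+\vartheta)/q\big)$.

*Figure 1: Generating and censoring one scenario.*

Step 3 is done by dynamic programming over the partial sums in each group. All steps can be implemented in polynomial time with total variation error $2^{-J}$, which we ignore.

Suppose $a$ is uniform. Then the $\Gamma_{il}$ are independent standard normals, and so are the $\Gamma'_{il}$. Hence $\omega$ has distribution $P$. If $a_0$ is also uniform and independent, each scenario is accepted with probability $1/2$. *Uniform rows therefore produce independent accepted scenarios with distribution $P$.*

**Predicting the load.** The mean central limit theorem concerns a sum of independent copies of a centered variable $Y$ of variance $\sigma^2$. It states that the $L^1$ distance between the distribution function of the sum and that of the matching normal is at most $E|Y|^3/\sigma^2$ (Goldstein, 2010). Quantile coupling attains this distance. So, for uniform $a$, we have $E|W_{il}-\sigma\sqrt{M'}\,\Gamma'_{il}|\le C$. Since $\sum_lH_{\pi_il}\Gamma'_{il}=\sqrt N\,\Gamma_{i\pi_i}$, equation (7) gives

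$$w\cdot L(x^\pi,\omega)=W_0+\Pi\sum_i\Gamma_{i\pi_i}\ln\kappa+\epsilon,\qquad E|\epsilon|\le C\kappa N.$$

Put $\theta_\pi=W_0+\Pi\sum_i a_{i\pi_i}/q$. Modulo one, $\Gamma_{il}\ln\kappa$ is within $\kappa^{-10}+1/q$ of $a_{il}/q$. Thus, modulo $\Pi$, the number $\theta_\pi$ is within $2\Pi\kappa^{-9}+|\epsilon|$ of $w\cdot L(x^\pi,\omega)$. Define

$$Z=\psi(\omega,\theta_\pi)\,(f(x^\pi,\omega)-\zeta)+3\kappa^{-8}|f(x^\pi,\omega)-\zeta|.$$

Replacing $\theta_\pi$ by $w\cdot L(x^\pi,\omega)$ changes $\psi$ by at most $2\kappa^{-8}+\min\{1,\kappa|\epsilon|/\Pi\}$. By Lemma 1(i), $|f-\zeta|\le\sqrt J\ln J$ except with probability $J^{-\omega(1)}$. The term involving $\epsilon$ therefore contributes at most $C\kappa^3N\ln J=o(J^{1/4})$ to the expectation. Since $5\kappa^{-8}\le\kappa^{-6}$, inequality (6) yields

$$EZ\le-J^{1/4}/2\qquad\text{for uniform }a\text{ and every }\pi. \tag{8}$$

**Structured rows.** We now use the hashing idea of Goldwasser et al. (2010). Draw independent uniform $\mathbf s_{il}\in\mathbb Z_q^\ell$ and an independent uniform $\pi$. Put $\mathbf s_0=\sum_i\mathbf s_{i\pi_i}$. Keeping these choices fixed, generate each row from a fresh uniform $\mathbf g$ and fresh errors by

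$$a_{il}=\mathbf g\cdot\mathbf s_{il}+e_{il},\qquad a_0=\mathbf g\cdot\mathbf s_0+e_0\pmod q.$$

For distinct $\pi,\pi'$, the difference of the corresponding sums $\mathbf s_0$ is uniform. The leftover hash lemma (Håstad et al., 1999) therefore shows that $((\mathbf s_{il}),\mathbf s_0)$ is within total variation $\frac12\sqrt{q^\ell/N^\kappa}=o(1)$ of uniform. When these vectors are independent, we can replace the $\kappa N+1$ columns by uniform columns one at a time, each replacement being an instance of LWE. Hence no efficient test distinguishes polynomially many structured rows from uniform rows with advantage bounded away from zero.

Consider the test that picks $\pi$, averages $Z$ over $J^3$ rows, and checks whether the average is below $-2$. It does not read $a_0$, and the arrays $a$ are independent of $\pi$ in both cases. Since $|Z|\le CJ$, the average is within one of its conditional mean with probability $1-o(1)$. By (8), the test passes with probability $1-o(1)$ on uniform rows, and so also on structured rows. Consequently, for all but an $o(1)$ fraction of the choices $((\mathbf s_{il}),\pi)$, a structured row has $EZ<0$.

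Fix such a choice. Modulo $q$, the entry $a_0$ differs from $\sum_ia_{i\pi_i}$ by at most $(\kappa+1)\ell^2$. The argument of $\psi$ in Step 4 is therefore within $3\Pi\kappa^{-9}$ of $\theta_\pi$ modulo $\Pi$. It follows that

$$E\big[\mathbf 1_{\rm accept}\,(f(x^\pi,\omega)-\zeta)\big]\le EZ<0.$$

The accepted scenarios are thus independent with a common distribution $P'$ for which $z^*(P')<\zeta$.

**The final test.** Suppose the procedure reads at most $n$ scenarios. Process $4n+J$ rows, and declare success if at least $n$ scenarios are accepted and the procedure, run on them, returns $\underline z\ge\zeta$. On structured rows, validity bounds the success probability by $\alpha+o(1)$. On uniform rows, it is $P(\underline z\ge\zeta)-o(1)$. The two differ by $o(1)$, which proves the lemma. □

### 4.3 Proof of Theorem 3

(i) Take $\gamma=\min\{\delta/4,1/200\}$, so that $\Delta_J\le\sqrt J/\kappa^3$. Apply Lemma 2 to all $M$ pairs, and let $p$ be the conditional mass function of $S$. Put $h=\lfloor\sqrt J/\kappa\rfloor$. For any function $G$, write $DG(s)=G(s+h)-2G(s)+G(s-h)$.

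We first locate a kink of the cost that the load often approaches. Let $G''$ be the second derivative of $G$, viewed as a nonnegative measure. On $\mathcal E$, inequality (5) implies that $G''$ has mass at least $c$ in $[-A\sqrt J,A\sqrt J]$. Also, $p(s)\ge c/\sqrt J$ at all points of the lattice of $S$ with $|s|\le(A+1)\sqrt J$. We have

$$DG(s)=\int(h-|s-s'|)^+\,G''(ds'),\qquad \sum_s(h-|s-s'|)^+=h^2,$$

where the sum is over that lattice. Since $DG\ge0$ everywhere, $E\,DG(S)\ge ch^2/\sqrt J$.

If $DG(S)>0$, then $G$ has a breakpoint $s'$ within $h$ of $S$. At $\bar L+s'v$, two vertices $\lambda,\lambda'$ of $\Lambda$ with $(\lambda-\lambda')\cdot v\ne0$ are both maximizers. The vector $w=(\lambda-\lambda')/((\lambda-\lambda')\cdot v)$ then satisfies $w\cdot v=1$ and $|w\cdot L(x^*,\omega)|\le h$. There are finitely many such vectors, so one of them satisfies

$$E\big[DG(S)\,\mathbf 1\{|w\cdot L(x^*,\omega)|\le h\}\big]\ge ch^2/\sqrt J. \tag{9}$$

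Use this $w$ to define $\Pi$. Then $h/\Pi\to0$. Let $\chi$ equal one within distance $h$ of $\Pi\mathbb Z$, equal zero beyond distance $2h$, and be linear in between. The function $\psi(\theta)=\frac12-\frac18D\chi(\theta)$ is a filter.

Since $w\cdot L=w\cdot\bar L+S$, summation by parts gives

$$E[G(S)\,D\chi(w\cdot L)\mid\mathcal G]=\sum_s\chi(w\cdot\bar L+s)\,D(pG)(s),$$

where

$$D(pG)(s)=p(s)DG(s)+G(s)Dp(s)+\sum_\pm[p(s\pm h)-p(s)]\,[G(s\pm h)-G(s)]. \tag{10}$$

By (9), the first term contributes at least $ch^2/\sqrt J$ in expectation.

For the other terms, let $b_n(i)=2^{-n}\binom ni$. Then

$$b_n(i)-b_n(i-1)=2b_{n+1}(i)\,\frac{n+1-2i}{n+1},\qquad b_n(i)\le Cn^{-1/2}e^{-c(i-n/2)^2/n}.$$

Apply the identity once and twice, and sum over steps of length one. When at least $cJ$ pairs are active, this gives

$$|p(s\pm h)-p(s)|\le \frac{Ch}{J}e^{-cs^2/J},\qquad |Dp(s)|\le \frac{Ch^2}{J^{3/2}}e^{-cs^2/J}.$$

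As $G$ is $C$-Lipschitz, the remaining terms of (10) are at most $C(h^2/J)(1+|G(0)|/\sqrt J)e^{-cs^2/J}$ in absolute value. Each period contains $O(h)$ lattice points at which $\chi\ne0$, and $\Pi\le\sqrt J$. Hence

$$\sum_s\chi(w\cdot\bar L+s)e^{-cs^2/J}\le Ch\sqrt J/\Pi.$$

By Lemma 2, these terms contribute $O\big((h^2/\sqrt J)(h/\Pi)\big)=o(h^2/\sqrt J)$ in expectation. The event of too few active pairs contributes $o(1)$. Using $EG(S)=0$, we obtain

$$E\big[\psi(w\cdot L)\,(f(x^*,\omega)-z^*)\big]=-\tfrac18E[G(S)D\chi(w\cdot L)]\le-c\sqrt J/\kappa^2.$$

Take $\zeta=z^*-\sqrt J/\kappa^3$. Since $E|f-\zeta|\le C\sqrt J$ and $J^{1/4}=o(\sqrt J/\kappa^2)$, condition (6) holds. Lemma 3 proves (i).

(ii) By Lemma 1(iii), subtracting $C_\alpha$ from the solver's output gives a valid procedure. By Lemma 1(ii), $z_n^*\ge z^*-C$ w.h.p. Apply (i) with $\min\{\delta/2,1/4\}$ in place of $\delta$, and let $\alpha$ decrease to zero.

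(iii) We use moment matching, following Gollakota et al. (2023). We claim that there is an integer $d=d(\varepsilon)$ with the following property. Suppose a law $\nu$ on $\mathbb R^m$ satisfies $\nu(\|u\|>s)\le Ce^{-cs^2}$, and the moments of $\nu'$ up to degree $d$ are within $1/d$ of those of $\nu$. Then their Wasserstein-1 distance is at most $\varepsilon$.

Otherwise, take counterexamples with $d\to\infty$. Along a subsequence, the laws $\nu$ converge, with all moments, to a subgaussian law. That law is determined by its moments, so the laws $\nu'$ converge to it as well. Bounded second moments turn both limits into Wasserstein-1 limits, a contradiction.

Now draw $n=J^{2d+1}$ scenarios. For every set of at most $d$ jobs, check that each joint state has empirical frequency within $J^{-d}$ of its probability under $P$. This takes polynomial time, and the check passes w.h.p. by Hoeffding's inequality.

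Suppose it passes. Expanding monomials shows that, for every $x\in X$, the empirical and true moments of $(L(x,\omega)-E_PL(x,\omega))/\sqrt J$ up to degree $d$ differ by $O(J^{-d/2})$. By the claim, $|\bar f_n(x)-F(x)|\le C\varepsilon\sqrt J$ for all $x\in X$, with $C$ independent of $\varepsilon$. Thus $z_n^*\ge z^*-C\varepsilon\sqrt J$, whatever distribution produced the sample.

Return $z^*-C\varepsilon\sqrt J-1$ if the check passes, and $-\infty$ otherwise. Lemma 1(iii) and (iv) give validity and efficiency. Rescaling $\varepsilon$ completes the proof. □

### 4.4 Relative Tolerances

Keller and Bayraksan save effort by solving each sampling problem to a fixed relative tolerance. When $z^*$ is of order $J$, Lemma 1 shows that the linear relaxation eventually meets any such tolerance. When expansion is the only cost and the density is close to one, no fixed tolerance need suffice.

Take two periods, one resource, and an even number $J$ of unit-length jobs. Each job consumes one or three units with equal probability. Start costs are zero, and each unit of overload costs one. Each period has integer capacity $R=J+\beta\sqrt J$, so the density is $1/(1+\beta/\sqrt J)$.

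**Theorem 4.** *Assume (A2). Fix $0<\delta<1/2$, and let $(\ln J)^\delta\le\beta\le\frac1{10}\sqrt{\ln J}$. Every schedule with $J/2$ jobs in each period is optimal, and $z^*\ge J^{0.45}$. Yet every efficient procedure valid at level $\alpha$ satisfies*

$$P\big(\underline z\ge z^*/(\ln J)^\delta\big)\le\alpha+o(1).$$

*For $J^2\le n\le J^{O(1)}$, every efficient solver returns less than $z_n^*/(\ln J)^\delta$ w.h.p.*

*Proof.* Consumptions are nonnegative and identically distributed, so the expected overload of a period is convex in its number of jobs. Equal division is therefore optimal. Let $L_1,L_2$ be the loads minus $R$ under such a schedule $x^*$. The normal approximation to the binomial in the range of moderate deviations gives

$$z^*=2EL_1^+\ge c\sqrt J\,e^{-(\beta+2)^2}\ge J^{0.45}.$$

Pair the jobs across the two periods, take $w\cdot L=L_1$, and use the parameters for (A2) with $\gamma=\delta$. The sum $\Sigma=L_1+L_2$ does not depend on the schedule. Let $\chi$ have period $\Pi$, equal one on $[0,\Pi/8]$, equal zero on $[3\Pi/16,15\Pi/16]$, and be linear in between. Its mean is $3/16$. Put

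$$\psi_0(\omega,\theta)=1-\max\{\chi(\theta),\chi(\Sigma-\theta)\}.$$

Divide $\psi_0$ by twice its mean over $\theta$ to obtain a filter $\psi$ with $\psi_0/2\le\psi\le\psi_0$. We evaluate it at $\theta=L_1$.

The mass function of $L_i$ is unimodal with maximum $O(J^{-1/2})$, while $\Pi\to\infty$ and $\Pi=o(\sqrt J)$. Hence $E\chi(L_i)\to3/16$, and $E\psi\ge1/4$.

The filter vanishes whenever $L_1$ or $L_2$ lies in $[0,\Pi/8]$. For lattice points $u\ge0$, the ratio of successive binomial probabilities gives

$$P(L_1=u+2)\le(1-2\beta/\sqrt J)\,P(L_1=u).$$

Let $d$ be the largest even integer not exceeding $\Pi/16$. Since $u\le2(u-d)$ for $u>\Pi/8$,

$$E[\psi f]\le2E\big[L_1\mathbf 1\{L_1>\Pi/8\}\big]\le2e^{-\beta d/\sqrt J}z^*\le\kappa^{-6}z^*.$$

The last step uses $\beta d/\sqrt J\ge c\sqrt\kappa/\ln\kappa$.

For $\zeta=z^*/\kappa^2$, the left side of (6) is thus at most $(\kappa^{-6}-\kappa^{-2}/4)z^*$. Since $E|f-\zeta|\le2z^*$ and $z^*\ge J^{0.45}$, condition (6) holds. Lemma 3 gives the claim for procedures, with a factor $\kappa$ to spare. The claim for solvers follows as in Theorem 3(ii). □

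## 5 Further Analysis: Resource Density

We now return to SMRCSP and vary the density $\rho$ by making all $R_{tk}$ and $U_{tk}$ proportional to $J/\rho$. Theorem 1 applies at each rational density where the problem is uncontested. Theorems 2 and 3 apply where it is contested.

**Corollary 1.** *Suppose each resource consumption is nonconstant and independent of its job's processing time. Suppose also that (2) has a unique primal optimum $y(\rho)$ for every $\rho>0$, as it does for generic mean start costs.*

*(i) The problem is contested whenever $y(\rho)$ divides a type between start times. At all but finitely many other densities, it is uncontested.*

*(ii) Let $y^0$ give each type its cheapest start time. Suppose $B_{tk}$ does not depend on $t$, $y^0$ puts positive mean load on every resource in every period, and $y^0$ is suboptimal at some density. Then the problem is uncontested for small $\rho$, contested on an open interval of intermediate densities, and uncontested for large $\rho$.*

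*Proof.* (i) Suppose $y(\rho)$ uses options $t\ne t'$ of type $\tau$. Their mean contributions have equal price under $\lambda^\circ$. If their difference were also orthogonal to $V$, then (3) would let us shift a little mass between them at no cost, contradicting uniqueness. Since $\Lambda$ is a box, the mean contributions differ in a load coordinate belonging to $V$. In that coordinate, $\xi_{\tau t}-\xi_{\tau t'}$ is the consumption times a function of the processing time that is not identically zero. By independence it is nonconstant, so the options conflict.

There are finitely many solutions that divide no type. Each meets a capacity exactly at only finitely many densities. At any other density where it is optimal, $V=\{0\}$.

(ii) For small $\rho$, no capacity is reached, so $y(\rho)=y^0$ and $V=\{0\}$. For large $\rho$, every mean load of $y^0$ exceeds $R_{tk}+U_{tk}$. Total work is fixed, so the expansion cost is constant near $y^0$. By convexity $y^0$ is again optimal, and $V=\{0\}$. Finally, uniqueness makes $y(\rho)$ continuous. Since it is not constant, it lies outside the finite set of undivided solutions on some open interval. □

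**An Explicit Example:** Random processing times alone can produce the transition. Take three periods and one resource of capacity $R$. All jobs have unit consumption, last one or two periods with equal probability, and start in period 1 or 2. The objective is total completion time plus $3/2$ per unit of overload. The density is $\rho=J/(2R)$.

Let $y$ be the fraction of jobs starting in period 1, and put $\bar R=1/(2\rho)$. Up to a constant, the mean-value objective is

$$-y+\tfrac32\Big[(y-\bar R)^+ +\big(1-\tfrac y2-\bar R\big)^+ +\big(\tfrac{1-y}2-\bar R\big)^+\Big].$$

The two start times differ by a constant load in period 1 and by a random load in period 2. Comparing slopes gives Table 1.

| Density | Optimal $y$ | Tight periods | Class | Gap certifiable efficiently |
|---|---|---|---|---|
| $\rho<1/2$ | $1$ | none | uncontested | $O(1)$ |
| $1/2\le\rho<3/4$ | $1/(2\rho)$ | 1 | uncontested | $O(1)$ |
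| $3/4<\rho<1$ | $2-1/\rho$ | 2 | contested | $\varepsilon\sqrt J$, but not $J^{1/2-\delta}$ under (A1) |
| $\rho>1$ | $1$ | none | uncontested | $O(1)$ |

*Table 1: The transition for identical jobs with two possible processing times.*

## 6 Conclusions

For fixed job types and a growing number of independent jobs, the mean-value linear program determines how well a schedule can be certified from scenarios, apart from degenerate cases. The bounds for the linear relaxation, branch-and-bound and the L-shaped method are unconditional. The bounds for all efficient algorithms assume the hardness of LWE. All results are asymptotic and do not predict the numerical thresholds of a particular experiment. The main insights are the following.

- Certification becomes difficult when a job type is divided between start times that expose a tight resource to different random loads.
- Under (A1), better cuts, branching rules or stopping rules cannot reduce the exponent of the certifiable gap below $1/2$ on such problems.
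- The difficulty can lie entirely in the lower bound. In Theorem 4, an optimal schedule is evident, yet under (A2) its cost cannot be certified within any constant factor.
- A small change in capacity can move a problem from a gap of nearly $\sqrt J$ to a constant gap.
- A method that may assume the job distributions and their independence escapes the barrier, by Lemma 1(iv). Replacing a trusted model with a list of scenarios can therefore carry a large computational price.
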